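# Necessity of the Self-Mapping Condition and the Conservatism of Convex Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex restriction certifies that a nonlinear system is solvable by finding a convex set that the Newton map sends into itself. We prove a converse for quadratic envelopes. If a system with $p$ quadratic terms has a feasible solution for every choice of signs of these terms, then a feasible self-mapping set exists once the terms are reduced by a factor $O(\log p)$. The hypothesis of Kantorovich's theorem, in the best norm, is therefore necessary up to the same factor. For a single system whose coefficients have tolerance $\varepsilon$, the best Kantorovich radius agrees with the worst-case radius of convergence of the solution series up to a factor $O(1/\varepsilon)$, independent of dimension. Using the converse, we show that the closed-form restriction of Lee, Turitsyn and Slotine loses a factor $O(p^{1/3}\log p)$ and that the exponent $1/3$ is sharp. We then construct a polynomial-size semidefinite restriction that loses only $O(p^{1/7}\log p)$.

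## 1 Introduction

A sufficient condition for solvability is hard to interpret when it fails, since the fault may lie with the equations or with the condition. We study this question for the robust problem

$$
\begin{aligned}
\underset{u}{\text{minimize}}\quad & f_0(u)\\
\text{subject to}\quad & \forall w\in[-\gamma,\gamma]^p,\ \exists x:\quad x=y(u)+A\big(w\circ z(x,u)^2\big),\quad Hx\le h(u).
\end{aligned}\tag{1}
$$

Here $u\in\mathbf R^m$ is the explicit variable, $x\in\mathbf R^n$ is the implicit variable, and $z(x,u)=Cx+d(u)\in\mathbf R^p$. The maps $y,d,h$ are affine, $f_0$ is convex, and $A,C,H$ are arbitrary real matrices. The product $\circ$, squares, absolute values and inequalities are entrywise. The feasible set of (1) is denoted by $\mathcal U(\gamma)$.

The set $\mathcal U(\gamma)$ is also a benchmark for general equations $x=y+Ag(x,u)$ whose nonlinearity obeys the envelope $|g|\le\gamma z^2$. Every system in (1) obeys this envelope, so a certificate that uses only the envelope cannot accept a point outside $\mathcal U(\gamma)$.

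Convex restriction was introduced in [9], developed for robust optimization by Lee, Turitsyn and Slotine [11], and applied to power networks in [10]. It accepts $u$ when a polytope with prescribed facet directions is mapped into itself by all nonlinearities in the envelope. Let $\mathcal U^{\rm self}(\gamma)$ be the set accepted when the polytope may be replaced by any compact convex set.

For the scalar equation $x=y+wx^2$, robust solvability and the existence of a self-mapping interval are both equivalent to $4\gamma|y|\le1$. In higher dimensions the two properties look quite different. A self-mapping set has to withstand a new $w$ at every iteration. Solvability concerns one $w$ at a time, and the solution may be singular, unstable, or on a remote branch. Our main result is that, nevertheless,

$$
\mathcal U(\lambda_p\gamma)\subseteq\mathcal U^{\rm self}(\gamma)\subseteq\mathcal U(\gamma),\qquad \lambda_p=220\,(1+\ln 2p).\tag{2}
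$$

Following Ben-Tal and Nemirovski [1], we say that a certificate *loses a factor* $\lambda$ if at level $\gamma$ it accepts all of $\mathcal U(\lambda\gamma)$. We obtain the following bounds, without attempting to optimize the constants.

| Certificate | Factor lost |
|---|---|
| Best convex self-mapping set | $O(\log p)$ |
| Semidefinite restriction of Section 5.3 | $O(p^{1/7}\log p)$ |
| Closed-form restriction of [11] | $O(p^{1/3}\log p)$, and $\Omega(p^{1/3})$ in the worst case |

Section 2 sets up the representation, and Section 3 proves (2). Section 4 derives two converses to Kantorovich's theorem, the second of which is dimension-free. Section 5 analyzes the two tractable restrictions and bounds their optimal costs. Section 6 states what remains open.

## 2 Preliminaries

We write $a_k$ for the $k$th column of $A$, and $[-b,b]$ for the box $\{\xi:|\xi|\le b\}$. The argument $u$ is dropped when it is fixed.

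### 2.1 Fixed Point Representation

Consider a system whose Jacobian is invertible at a nominal point. Multiplying by the inverse Jacobian gives the form $x=y(u)+Ag(x,u)$, where $g$ collects the nonlinear residuals of the basis functions [11, Section 3.1]. We use the following envelope.

**Condition 1.** The residual $g$ is continuous, and $|g(x,u)|\le\gamma\, z(x,u)^2$.

Every symmetric quadratic envelope reduces to this form. Suppose $|g_i|\le\gamma q_i$, where $q_i$ is a nonnegative quadratic polynomial. Write $q_i=\sum_k z_k^2$ with affine $z_k$, and split $g_i$ into the continuous pieces $g_iz_k^2/q_i$, set to zero where $q_i=0$. Thus $p$ counts the squares in all the envelopes.

Additive interval uncertainty corresponds to a constant $z_k$. A nonlinear inequality becomes linear after its left side is introduced as a new implicit variable.

### 2.2 Self-mapping Sets

Define

$$
Z(x)=\{A\xi:\ \xi\in\mathbf R^p,\ |\xi|\le z(x)^2\}.
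$$

A nonempty compact convex set $\mathcal P$ is *self-mapping at level* $\gamma$ if $y+\gamma Z(x)\subseteq\mathcal P$ for every $x\in\mathcal P$. We write $u\in\mathcal U^{\rm self}(\gamma)$ if such a set exists inside $\{x:Hx\le h\}$. Brouwer's theorem then gives a feasible solution for every $g$ satisfying Condition 1. In particular, $\mathcal U^{\rm self}(\gamma)\subseteq\mathcal U(\gamma)$.

An *orbit at level* $\gamma$ is a sequence with $x_0=y$ and $x_{t+1}\in y+\gamma Z(x_t)$. In the proofs we normalize $\gamma=1$ by absorbing it into $A$.

**Lemma 1.** For every convex combination, $Z(\sum_i t_ix_i)\subseteq\sum_i t_iZ(x_i)$. Consequently, if the set of all orbit points is bounded, then its closed convex hull is self-mapping.

*Proof.* Suppose $|\xi|\le z(\sum t_ix_i)^2$. By convexity of the square, $\xi=\delta\circ\sum t_iz(x_i)^2$ for some $\delta\in[-1,1]^p$, which proves the inclusion. It follows that each map $x\mapsto y+\gamma A(\delta\circ z(x)^2)$ with $\delta\in[-1,1]^p$ preserves the convex hull of the orbit points. By continuity it preserves the closure. ∎

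## 3 Necessity of the Self-mapping Condition

The closest known converse is due to Kalton and Verbitsky [4]. For superlinear equations with a positive kernel, they show that the solvable data generate a Banach function space on which the nonlinear term is bounded. Positivity makes any nonnegative solution dominate the iterates, and this comparison is unavailable for a matrix with both signs. For linear equations with uncertain coefficients, Rump [15, 16] compared solvability with the entrywise absolute-value test and found a gap of the order of the dimension. Zhang [18] recently obtained the sharp constant.

Our argument follows an escaping orbit backward in time, producing one affine function per step. These functions are then merged into a single function, which selects a sign pattern for which the system has no solution in the required region. Random weights prevent cancellation in the merge.

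### 3.1 Random Combinations

We work over $\mathbf K\in\{\mathbf R,\mathbf C\}$, since the complex case is needed in Section 4.2. Put

$$
D=\{\theta\in\mathbf K:|\theta-1|\le1\},\qquad \kappa_{\mathbf R}=2(1+\ln2p),\qquad\kappa_{\mathbf C}=2.
$$

The difference between the two constants comes from a standard small-ball estimate, used in a similar way in [7, 18].

**Lemma 2.** Let $N\ge1$, let $\alpha_{jk}\in\mathbf R$ for $0\le j\le N$ and $1\le k\le p$, and let $s\in\mathbf R^p$. Set $\bar m_k=\max_{j<N}|\alpha_{jk}|$ and $I=\{k:\bar m_k>0\}$. There are $\theta_0,\dots,\theta_N\in D$ with $\theta_N=1$ such that $\mu_k=|\sum_j\theta_j\alpha_{jk}|$ is positive for $k\in I$, and

$$
\sum_{k\in I}\frac{s_k^2}{\mu_k}\le\kappa_{\mathbf K}\sum_{k\in I}\frac{s_k^2}{\bar m_k}.
$$

*Proof.* Draw $\theta_0,\dots,\theta_{N-1}$ independently and uniformly from $D$. For $k\in I$, let $X_k=\bar m_k/\mu_k$, and let $j<N$ attain $\bar m_k$. Given the other weights, $X_k=1/|\theta_j-\zeta|$ for a fixed $\zeta\in\mathbf K$. Hence $\Pr(X_k\ge t)$ is at most $t^{-1}$ over $\mathbf R$ and at most $t^{-2}$ over $\mathbf C$.

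Over $\mathbf C$, this gives $\mathbf E X_k\le2$. Over $\mathbf R$, the event $E$ that all $X_k<2p$ has probability at least $1/2$, so

$$
\mathbf E[X_k\mid E]\le2\,\mathbf E\min(X_k,2p)\le2(1+\ln2p).
$$

In either case, choose an outcome at which all $X_k$ are finite and $\sum_{k\in I}X_ks_k^2/\bar m_k$ is at most the corresponding mean. ∎

### 3.2 Containment of the Orbits

**Lemma 3.** (Containment) Let $\lambda>108\,\kappa_{\mathbf K}$. Suppose that for every $\sigma\in\mathbf K^p$ with $|\sigma_1|=\dots=|\sigma_p|=1$, a point $x_\sigma\in\mathbf K^n$ satisfies

$$
x_\sigma=y+\lambda A\big(\sigma\circ|z(x_\sigma)|^2\big).\tag{3}
$$

Then every point $\bar x$ of an orbit at level 1 satisfies, for all $\eta\in\mathbf R^n$,

$$
\eta^T(\bar x-y)\le\beta(\eta):=\tfrac12\sup_{\sigma,\ \theta\in D}\operatorname{Re}\big[\theta\,\eta^T(x_\sigma-y)\big].
$$

*Proof.* Since $0\in D$, we have $\beta(\eta)\ge0$. Suppose that $\eta^T(\bar x-y)>\beta(\eta)$. List the orbit backward as $v_0=\bar x,v_1,\dots,v_T=y$, so that $T\ge1$ and $v_{j-1}\in y+Z(v_j)$.

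*Step 1: one affine function per step.* We define affine functions $F_j$ with real coefficients, starting from $F_0(x)=\eta^Tx$. Write $\eta_j$ for the gradient of $F_j$ and $m_{jk}=|\eta_j^Ta_k|$. For $1\le j\le T$, set

$$
c_j=\sum_k m_{j-1,k}\,z_k(v_j)^2,\qquad F_j(x)=12\sum_k m_{j-1,k}\,z_k(v_j)\,z_k(x),
$$

and set $c_{T+1}=0$. Then

$$
F_j(v_j)=12c_j\quad(1\le j\le T),\qquad |F_j(v_j)-F_j(y)|\le c_{j+1}\quad(0\le j\le T).\tag{4}
$$

The second relation holds because $v_j-y\in Z(v_{j+1})$ for $j<T$, and $v_T=y$. Its case $j=0$ gives $c_1>\beta(\eta)\ge0$.

*Step 2: a stopping index.* Let $N\ge1$ be the first index with $c_{N+1}\le4c_N$. Then $N\le T$, $c_N>0$, and $c_j\le4^{j-N}c_N$ for $1\le j\le N$. Therefore

$$
\sum_{j=1}^Nc_j\le\tfrac43c_N,\qquad\sum_{j=1}^N\sqrt{c_j}\le2\sqrt{c_N}.\tag{5}
$$

*Step 3: merging the functions.* Apply Lemma 2 with

$$
\alpha_{jk}=\eta_j^Ta_k,\qquad s_k=24\sum_{j=1}^Nm_{j-1,k}\,|z_k(v_j)|.
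$$

For $k\notin I$ we have $s_k=0$. For $k\in I$ we have $s_k/\sqrt{\bar m_k}\le24\sum_j\sqrt{m_{j-1,k}}\,|z_k(v_j)|$. The Euclidean triangle inequality and (5) give

$$
\sum_{k\in I}\frac{s_k^2}{\mu_k}\le\kappa_{\mathbf K}\Big(24\sum_{j=1}^N\sqrt{c_j}\Big)^2\le2304\,\kappa_{\mathbf K}\,c_N.\tag{6}
$$

Let $F=\sum_{j=0}^N\theta_jF_j$. Choose $\sigma_k$ of modulus one with $\sigma_k\sum_j\theta_j\alpha_{jk}=\mu_k$, and put $r_k=|z_k(x_\sigma)|$. Equation (3) yields

$$
F(x_\sigma)-F(y)=\lambda\sum_k\mu_kr_k^2.\tag{7}
$$

*Step 4: the contradiction.* We bound the real part of the left side of (7), using $|\theta_j|\le2$ and $0\le\operatorname{Re}\theta_j\le2$.

- The term $j=0$ contributes at most $2\beta(\eta)\le2c_1$.
- By the definition of $s_k$, we have $|\sum_{j=1}^N\theta_jF_j(x_\sigma)|\le\sum_ks_kr_k$.
- For $1\le j<N$, (4) gives $F_j(y)\ge-c_{j+1}$, so $-\operatorname{Re}[\theta_jF_j(y)]\le2c_{j+1}$.
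- For $j=N$, we have $\theta_N=1$ and $F_N(y)\ge12c_N-c_{N+1}\ge8c_N$.

Adding these bounds and using (5),

$$
\lambda\sum_k\mu_kr_k^2\le\sum_ks_kr_k+2\sum_{j=1}^Nc_j-8c_N\le\sum_ks_kr_k-\tfrac{16}3c_N.
$$

Completing the square and using (6),

$$
\tfrac{16}3c_N\le\sum_{k\in I}\big(s_kr_k-\lambda\mu_kr_k^2\big)\le\sum_{k\in I}\frac{s_k^2}{4\lambda\mu_k}\le\frac{576\,\kappa_{\mathbf K}}{\lambda}\,c_N.
$$

Since $c_N>0$, this gives $\lambda\le108\,\kappa_{\mathbf K}$, a contradiction. ∎

### 3.3 The Converse Theorem

**Theorem 1.** (Necessity of the Self-mapping Condition) Fix $u$. Suppose that for each $\sigma\in\{-1,1\}^p$ the system

$$
x=y+\lambda_p\gamma\,A\big(\sigma\circ z(x)^2\big)
$$

has a real solution, and choose any one, $x_\sigma$. Then $\operatorname{conv}\{x_\sigma\}$ contains a set that is self-mapping at level $\gamma$. In particular, (2) holds.

*Proof.* Normalize $\gamma=1$, and note that $\lambda_p>108\,\kappa_{\mathbf R}$. For any $\eta$, choosing $\sigma$ with $\sigma_k\eta^Ta_k\ge0$ for all $k$ gives $\eta^T(x_\sigma-y)\ge0$. Since $D=[0,2]$, it follows that $\beta(\eta)=\max_\sigma\eta^T(x_\sigma-y)$.

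Lemma 3 now says that every orbit point satisfies $\eta^T\bar x\le\max_\sigma\eta^Tx_\sigma$ for all $\eta$. All orbit points therefore lie in the polytope $\operatorname{conv}\{x_\sigma\}$, and Lemma 1 supplies the self-mapping set. If $u\in\mathcal U(\lambda_p\gamma)$, the points $x_\sigma$ can be chosen to satisfy $Hx\le h$, and then the whole polytope satisfies it. ∎

No regularity or proximity of the solutions $x_\sigma$ was assumed. The quadratic growth of the envelope does matter, as a variant of Rump's sign matrix [15] shows.

**Example 1.** (Envelopes of Linear Growth) Let $p$ be even. Let $A_{kj}=\frac12$ for $j\ge k$ and $A_{kj}=-\frac12$ for $j<k$. The system $x=\mathbf 1+A(w\circ|x|)$ is equivalent to

$$
x_k-x_{k+1}=w_k|x_k|\quad(k<p),\qquad x_1+x_p=2+w_p|x_p|.
$$

For every $w\in[-1,1]^p$ it has the nonnegative solution $x_1=2/(1+\prod_k(1-w_k))$, $x_{k+1}=(1-w_k)x_k$.

Suppose that $\mathcal P$ is self-mapping for the envelope $\gamma|x|$, and let $\mathcal B=\operatorname{conv}\{\xi:|\xi|\le\gamma|x|,\ x\in\mathcal P\}$. For $\xi\in\mathcal B$, both vectors $\gamma|\mathbf 1\pm A\xi|$ lie in $\mathcal B$. Their average dominates $\gamma\mathbf 1$ and $\gamma|A\xi|$, so these also lie in $\mathcal B$.

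Let $s>0$ be maximal with $s\mathbf 1\in\mathcal B$. Put $\xi=s\mathbf 1$, and obtain $\xi'$ by negating its last $p/2$ entries. Then

$$
|A\xi|_k+|A\xi'|_k=s\,|p/2-k+1|+s\min(k-1,\,p-k+1)=sp/2.
$$

Hence $(\gamma sp/4)\mathbf 1\in\mathcal B$, which forces $\gamma\le4/p$. For this envelope, every self-mapping set loses a factor at least $p/4$.

## 4 Converses to Kantorovich's Theorem

In this section $d=0$ and there are no inequalities. We consider

$$
f(x)=x-y-Ag(Cx)=0,\tag{8}
$$

where $g_k$ depends on the $k$th coordinate, $g_k(0)=g_k'(0)=0$, and $g_k'$ is 2-Lipschitz. Kantorovich's theorem [3] states that Newton's method from $0$ converges to a zero of $f$ if, in some norm, $f'$ is $L$-Lipschitz and $L\|y\|\le1/2$. Here we use $f(0)=-y$ and $f'(0)=I$.

Dvijotham, Nguyen and Turitsyn [2] showed that certificates of this type are tight within a factor 3, provided that solutions are sought only in a small ball of the given norm. They left the choice of norm open. The results below place no restriction on where the solutions lie, and they construct the norm.

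### 4.1 Admissible Norms

Call a norm *admissible* if $\|v\|\le\|x\|^2$ for all $x$ and all $v\in Z(x)$. Define

$$
\nu(y)=\inf\{\|y\|:\ \|\cdot\|\text{ is admissible}\}.
$$

For unit vectors $x,x'$, the inequality $|\xi|\le|Cx|\circ|Cx'|$ implies $A\xi\in\frac12Z(x)+\frac12Z(x')$. By scaling, every admissible norm satisfies

$$
\|A\xi\|\le\|x\|\,\|x'\|\qquad\text{whenever }|\xi|\le|Cx|\circ|Cx'|.\tag{9}
$$

The next lemma builds a norm from an invariant set, as Rota and Strang [14] did for linear maps.

**Lemma 4.** The function $\nu$ is a seminorm. If $y$ has a self-mapping set at level 1, then $\nu(y)\le1$.

*Proof.* Since $Z(tx)=t^2Z(x)$, a norm with unit ball $B$ is admissible exactly when $Z(x)\subseteq B$ for all $x\in B$. By Lemma 1, it suffices to check this on a set whose convex hull is $B$.

A sufficiently small Euclidean ball $B_0$ passes the test, and so does the convex hull of two admissible balls. Thus $\nu$ is the infimum of a nonempty, downward directed family of norms, and is a seminorm.

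Let $\mathcal P$ be self-mapping, and put $B=\operatorname{conv}(\mathcal P\cup-\mathcal P\cup B_0)$. If $x\in\mathcal P$ and $v\in Z(x)=Z(-x)$, then $y\pm v\in\mathcal P$. Hence $v=\frac12(y+v)-\frac12(y-v)\in B$. So $B$ is admissible, and it contains $y$. ∎

**Theorem 2.** (Converse to Kantorovich's Theorem) If $\nu(y)<1/4$, then all systems (8) satisfy Kantorovich's hypothesis in one common norm. Conversely, if the $2^p$ systems with $g_k(z_k)=\pm z_k^2$ have real solutions, then $\nu(y)\le\lambda_p$.

*Proof.* By (9), $f'$ is 2-Lipschitz in every admissible norm, which proves the first statement. For the second, let $x=y+A(\sigma\circ(Cx)^2)$. Then $x'=x/\lambda_p$ satisfies $x'=y/\lambda_p+\lambda_pA(\sigma\circ(Cx')^2)$. Theorem 1 and Lemma 4 give $\nu(y/\lambda_p)\le1$. ∎

### 4.2 Systems with Small Tolerances

So far the uncertain coefficients could change sign. We now consider one quadratic system whose coefficients are known up to a small tolerance:

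$$
x=ty+A\big(w\circ(Cx)^2\big),\qquad w\in\mathcal W=\{w\in\mathbf R^p:\|w-w^{(0)}\|_\infty\le\varepsilon\}\subseteq[-1,1]^p.\tag{10}
$$

Every homogeneous quadratic map can be written as such a combination of squares. The tolerance applies independently to the coefficient of each square.

The solution through the origin has the expansion $x=\sum_{i\ge0}t^{i+1}P_i(w)$, where

$$
P_0=y,\qquad P_i=\sum_{j+l=i-1}A\,(w\circ CP_j\circ CP_l).\tag{11}
$$

Each $P_i$ is a homogeneous polynomial of degree $i$ in $w$. Let $R(y)$ be the infimum over $w\in\mathcal W$ of the radius of convergence in $t$.

We use Hartogs' lemma [6] in the following form. Suppose that plurisubharmonic functions $\varphi_i$ on an open set are locally uniformly bounded above, and that $\limsup_i\varphi_i\le0$ pointwise. Then, for every compact subset and every $\delta>0$, we have $\varphi_i\le\delta$ on that subset for all large $i$.

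**Theorem 3.** (Dimension-free Converse) For all $n,p,A,C,y,w^{(0)}$ and $\varepsilon>0$ as in (10), with $1/0=\infty$,

$$
\frac1{4\,\nu(y)}\le R(y)\le\frac{440}{\varepsilon\,\nu(y)}.
$$

*Proof.* In an admissible norm, (9) and (11) bound $\|P_i(w)\|$ on $\mathcal W$ by $\|y\|^{i+1}$ times the $i$th Catalan number, which is at most $4^i$. This proves the lower bound.

For the upper bound, we may scale $y$. It then suffices to show that $R(y)>1$ implies $\nu(y)\le440/\varepsilon$.

*Step 1: from the real box to a complex polydisc.* The Catalan estimate in the Euclidean norm gives a constant $M$ with $\|P_i(\omega)\|_2\le(M\|\omega\|_\infty)^i\|y\|_2$ on $\mathbf C^p$. Thus the plurisubharmonic functions $\varphi_i=i^{-1}\ln\|P_i\|_2$ are locally uniformly bounded above. Indices with $P_i\equiv0$ can be ignored. Since $R(y)>1$, we have $\limsup_i\varphi_i\le0$ on $\mathcal W$.

Let $\omega\in\mathbf C^p$ with $\|\omega\|_\infty\le\varepsilon/2$. The function $\zeta\mapsto\varphi_i(\omega+\zeta w^{(0)}+\zeta^2\bar\omega)$ is subharmonic. For $|\zeta|=1$, its argument equals $\zeta\,(w^{(0)}+2\operatorname{Re}(\bar\zeta\omega))$. Homogeneity and the mean value inequality give

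$$
\varphi_i(\omega)\le\frac1{2\pi}\int_{|\zeta|=1}\varphi_i\big(w^{(0)}+2\operatorname{Re}(\bar\zeta\omega)\big)\,|d\zeta|.
$$

The points on the right lie in $\mathcal W$, so Fatou's lemma gives $\limsup_i\varphi_i(\omega)\le0$.

Fix $0<r<r'<\varepsilon/2$. By Hartogs' lemma, $\varphi_i\le\frac12\ln(r'/r)$ on the polydisc of radius $r'$ for large $i$. By homogeneity, $\|P_i\|_2\le(r/r')^{i/2}$ on $\Omega=\{\omega\in\mathbf C^p:\|\omega\|_\infty\le r\}$ for these $i$. Hence $X=\sum_iP_i$ converges absolutely and uniformly on $\Omega$. By (11),

$$
X(\omega)=y+A\big(\omega\circ(CX(\omega))^2\big).
$$

*Step 2: aligning the phases.* Fix $\sigma\in\mathbf C^p$ with entries of modulus one. Associate with $\omega\in\Omega$ the set

$$
\{\omega'\in\Omega:\ \omega'\circ(CX(\omega))^2=r\,\sigma\circ|CX(\omega)|^2\}.
$$

This correspondence on the compact convex set $\Omega$ has nonempty convex values and a closed graph. Kakutani's theorem [5] gives a fixed point $\omega_\sigma$. The point $x_\sigma=(r/220)X(\omega_\sigma)$ then satisfies (3) with $\lambda=220$ and with $y$ replaced by $ry/220$.

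*Step 3: the norm.* The points $x_\sigma$ form a bounded set, because $X$ is continuous on $\Omega$. Since $220>108\,\kappa_{\mathbf C}$, Lemma 3 shows that the set of orbit points for $ry/220$ is bounded. Lemmas 1 and 4 give $\nu(y)\le220/r$. Let $r\to\varepsilon/2$. ∎

**Remark 1.** (Interpretation and Sharpness) The function $1/R(y)$ is equivalent to a seminorm within a factor $1760/\varepsilon$. For $|t|<\varepsilon R(y)/1760$, Kantorovich's hypothesis holds in one norm for all $w\in\mathcal W$, so Newton's method retrieves the solution.

The order $1/\varepsilon$ in Theorem 3 cannot be improved. For $x=ty+w_1x^2-w_2x^2$ with $w^{(0)}=(\frac12,\frac12)$ and $\varepsilon\le\frac12$, we have $\nu(y)=2|y|$ and $R(y)=1/(8\varepsilon|y|)$.

## 5 Conservatism of Convex Restriction

We return to the general problem (1). The self-mapping set in Theorem 1 need not have a short description, so we now compare it with sets that can be computed. Put $K=CA$ and $\bar z=z(y)$, so that $z(y+A\xi)=\bar z+K\xi$. The rows of $K$ and $H$ are denoted by $K_k$ and $H_i$.

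### 5.1 A Gauge for the Residuals

Suppose that $u\in\mathcal U^{\rm self}(\lambda)$, with self-mapping set $\mathcal P$. Define

$$
\mathcal B=\operatorname{conv}\{\xi:|\xi|\le\lambda z(x)^2\text{ for some }x\in\mathcal P\}.
$$

This set is compact, convex, and invariant under coordinate sign changes. Its gauge $\|\cdot\|_{\mathcal B}$, which may take the value $\infty$, is sublinear and monotone in $|\xi|$. With $e_k$ the unit vectors, put $\|b\|_*=\max_k\|b_ke_k\|_{\mathcal B}$. Then $\|b\|_{\mathcal B}\le p\|b\|_*$.

**Lemma 5.** The gauge has the following properties.

(i) If $\|\xi\|_{\mathcal B}\le1$, then $H(y+A\xi)\le h$.

(ii) $\|\bar z^2\|_{\mathcal B}\le1/\lambda$, and $\|(K\xi)^2\|_{\mathcal B}\le\|\xi\|_{\mathcal B}^2/\lambda$.

(iii) If $\|\cdot\|_{\mathcal B}\le\alpha$ on a nonempty compact set $\mathcal S$, and $\rho_k=\max_{\xi\in\mathcal S}|K_k\xi|$, then $\|\rho^2\|_*\le\alpha^2/\lambda$.

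(iv) For $b\ge0$, we have $\|(|K|b)^2\|_{\mathcal B}\le p^2\|b\|_*^2/\lambda$.

*Proof.* The self-mapping property gives $y+A\mathcal B\subseteq\mathcal P$, which proves (i). For $\xi\in\mathcal B$, it also gives $\lambda(\bar z\pm K\xi)^2\in\mathcal B$. Averaging, $\lambda(\bar z^2+(K\xi)^2)\in\mathcal B$. Monotonicity and scaling prove (ii).

For (iii), each $k$ has some $\xi\in\mathcal S$ with $\rho_k^2e_k\le(K\xi)^2$, and (ii) applies. For (iv), the Cauchy–Schwarz inequality gives $(|K|b)^2\le p\sum_j(Kb_je_j)^2$. Apply (ii) to each term. ∎

### 5.2 The Closed-Form Restriction

Let $\mathcal U^{\rm box}(\gamma)$ be the set of $u$ for which some $b\ge0$ satisfies

$$
\gamma\,(|\bar z|+|K|b)^2\le b,\qquad Hy+|HA|\,b\le h.\tag{12}
$$

This is the restriction of [11, Theorems 2 and 3] for the envelope in Condition 1, with the interval endpoints eliminated. The intervals are $\bar z\pm|K|b$ for $z$ and $Hy\pm|HA|b$ for $Hx$.

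**Theorem 4.** (Cube-root Law) $\ \mathcal U^{\rm self}(8p^{1/3}\gamma)\subseteq\mathcal U^{\rm box}(\gamma)\subseteq\mathcal U^{\rm self}(\gamma)$.

*Proof.* If (12) holds, then $y+A[-b,b]$ is feasible and self-mapping. For the other inclusion, let $\gamma=1$, $\lambda=8p^{1/3}$ and $u\in\mathcal U^{\rm self}(\lambda)$. Consider the nonempty compact convex set

$$
\mathcal C=\{(b,b')\ge0:\ \|b\|_{\mathcal B}\le4/\lambda,\ \|b'\|_*\le1/(2p)\}
$$

and the continuous map

$$
(b,b')\mapsto\big(3\bar z^2+3(|K|b')^2,\ \ 3(|K|b)^2\big).
$$

By Lemma 5(ii) and (iv), the first component has gauge at most $3/\lambda+3/(4\lambda)\le4/\lambda$. By (iii) with $\mathcal S=[-b,b]$, the second has $\|\cdot\|_*$ at most $48/\lambda^3\le1/(2p)$.

The map therefore preserves $\mathcal C$ and has a fixed point $(b,b')$. At this point,

$$
(|\bar z|+|K|(b+b'))^2\le3\bar z^2+3(|K|b)^2+3(|K|b')^2=b+b'.
$$

Moreover, $\|b+b'\|_{\mathcal B}\le4/\lambda+1/2\le1$. By (i), applied to all sign changes of $b+b'$, the vector $b+b'$ also satisfies the second inequality in (12). ∎

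**Example 2.** (Sharpness of the Exponent) Let $q$ be a power of two, and let $S\in\{-1,1\}^{q\times q}$ be a Hadamard matrix. Consider the system

$$
x_0=u+\frac1q\sum_{k=1}^qw_kx_k^2,\qquad x_k=\frac1q\sum_{j=1}^qS_{kj}\,w'_j\,x_0^2\quad(1\le k\le q),
$$

which has $p=2q$ terms, at $u=1$. Since $\|S\xi\|_2=\sqrt q\,\|\xi\|_2$, the set

$$
\{x:\ |x_0|\le2,\ \|(x_1,\dots,x_q)\|_2\le4\gamma\}
$$

is self-mapping whenever $16\gamma^3\le q$. Hence $u\in\mathcal U^{\rm self}((p/32)^{1/3})\subseteq\mathcal U((p/32)^{1/3})$.

Suppose that (12) holds at $\gamma=1$. Let $\beta$ and $\beta'$ be the averages of $b$ over the terms with coefficients $w$ and $w'$, respectively. Then $\beta\ge\beta'^2\ge(1+\beta)^4$, which is impossible. So (12) loses a factor at least $(p/32)^{1/3}$.

### 5.3 A Semidefinite Restriction

The proof of Theorem 4 pays a factor $p$ once every two Newton steps, and two steps gain a factor $\lambda^3$. Three steps gain $\lambda^7$. We can therefore improve the exponent by postponing the interval bounds for one more step.

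For a row vector $c$ and $b\ge0$, let $V=\operatorname{diag}(|c|)^{1/2}K\operatorname{diag}(b)$, and define

$$
\psi(c,b)=\max_{|\xi|\le b}\sum_k|c_k|(K_k\xi)^2,\qquad
\bar\psi(c,b)=\min_\tau\left\{\mathbf 1^T\tau:\begin{bmatrix}\operatorname{diag}(\tau)&V^T\\V&I\end{bmatrix}\succeq0\right\}.
$$

Nesterov's theorem [13] states that for $Q\succeq0$, the value $\min\{\mathbf 1^T\tau:\operatorname{diag}(\tau)\succeq Q\}$ lies between $\max_{\|s\|_\infty\le1}s^TQs$ and $\pi/2$ times this maximum. With $Q=V^TV$, it gives

$$
\psi\le\bar\psi\le\tfrac\pi2\,\psi.\tag{13}
$$

A relaxation of this kind was suggested in [2] for bounding the quadratic gain in a fixed norm. Here the box is itself a decision variable. Since $V$ is linear in $b$, the function $\bar\psi(c,\cdot)$ extends to a finite convex function on $\mathbf R^p$ and is continuous.

Let $\mathcal U^{\rm sdp}(\gamma)$ be the set of $u$ for which some $b,b'\ge0$ satisfy

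$$
\begin{aligned}
4\gamma\big(\bar z^2+(|K|b')^2\big)&\le b,\\
64\gamma^3\,\bar\psi(K_k,b)^2&\le b'_k&&\text{for all }k,\\
H_iy+|H_iA|(b+b')+4\gamma\,\bar\psi(H_iA,b)&\le h_i&&\text{for all }i.
\end{aligned}\tag{14}
$$

These constraints are jointly convex in $(u,b,b')$. Besides convex quadratic constraints, they require one linear matrix inequality of order $2p$ for each row of $K$ and of $H$.

**Theorem 5.** (Semidefinite Restriction) $\ \mathcal U^{\rm self}(13p^{1/7}\gamma)\subseteq\mathcal U^{\rm sdp}(\gamma)\subseteq\mathcal U^{\rm self}(\gamma)$.

*Proof.* Normalize $\gamma=1$. For $b\ge0$, define

$$
\mathcal G(b)=\operatorname{conv}\{\xi':|\xi'|\le4(K\xi)^2\text{ for some }\xi\in[-b,b]\}.
$$

This set is symmetric, and $\max_{\xi'\in\mathcal G(b)}c\,\xi'=4\psi(c,b)$.

Suppose that (14) holds, and let $\mathcal S=[-b,b]+\mathcal G(b)+[-b',b']$. For a point $\xi=\xi_1+\xi_2+\xi_3$ of this sum,

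$$
(\bar z+K\xi)^2\le4\big(\bar z^2+(K\xi_3)^2\big)+4(K\xi_1)^2+4(K\xi_2)^2\le b+4(K\xi_1)^2+b'.
$$

Any vector bounded in absolute value by the right side belongs to $\mathcal S$. Thus $y+A\mathcal S$ is self-mapping, and the last line of (14) makes it feasible.

Conversely, let $\lambda=13p^{1/7}$ and $u\in\mathcal U^{\rm self}(\lambda)$. On

$$
\mathcal C=\{(b,b')\ge0:\ \|b\|_{\mathcal B}\le5/\lambda,\ \|b'\|_*\le1/(2p)\},
$$

consider the continuous map given by the left sides of the first two lines of (14). By Lemma 5(ii) and (iv), its first component has gauge at most $4/\lambda+1/\lambda=5/\lambda$.

By (ii), the gauge is at most $100/\lambda^3$ on $\mathcal G(b)$. Put $\rho_k=4\psi(K_k,b)=\max_{\xi\in\mathcal G(b)}|K_k\xi|$. By (13), the second component of the map is at most $\pi^2\rho^2$. Part (iii) gives

$$
\|\pi^2\rho^2\|_*\le10^4\pi^2/\lambda^7\le1/(2p).
$$

The map therefore has a fixed point in $\mathcal C$, which satisfies the first two lines of (14).

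On the set $[-b,b]+\frac\pi2\mathcal G(b)+[-b',b']$, the gauge is at most $5/\lambda+50\pi/\lambda^3+1/2$. This is less than 1 because $\lambda\ge13$. Lemma 5(i) and (13) now give the last line of (14). ∎

### 5.4 Guarantees for Robust Optimization

The optimality bound in [11] compares a computed solution with the optimum of the problem without uncertainty. Theorem 1 gives a bound that is known in advance and refers to the robust problem itself.

**Corollary 1.** (Optimal Costs of the Restrictions) Let $f^*(\gamma)$, $f^{\rm box}(\gamma)$ and $f^{\rm sdp}(\gamma)$ be the infima of $f_0$ over $\mathcal U(\gamma)$, $\mathcal U^{\rm box}(\gamma)$ and $\mathcal U^{\rm sdp}(\gamma)$. Then

$$
f^*(\gamma)\le f^{\rm box}(\gamma)\le f^*(8p^{1/3}\lambda_p\gamma),\qquad
f^*(\gamma)\le f^{\rm sdp}(\gamma)\le f^*(13p^{1/7}\lambda_p\gamma).
$$

If either restriction rejects $u$, then at some vertex of the correspondingly enlarged uncertainty box, the system in (1) has no feasible solution on any branch.

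*Proof.* Combine Theorem 1 with Theorems 4 and 5. The last statement follows because Theorem 1 uses only the vertices of the box. ∎

## 6 Concluding remarks

For symmetric quadratic envelopes, an existence argument that uses only the envelopes can improve on the best convex self-mapping set by at most a logarithmic factor. The remaining conservatism of convex restriction comes from describing that set by intervals. This costs $\Theta(p^{1/3})$ in the worst case, and a semidefinite description reduces the cost to $O(p^{1/7})$.

We have not determined whether the logarithm in Theorems 1 and 2 is necessary. It enters only through the real case of Lemma 2 and is absent from Theorem 3. We also do not know the best exponent attainable by a polynomial-size restriction.

## References

[1] A. Ben-Tal and A. Nemirovski, *On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty*, SIAM J. Optim., 12 (2002).

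[2] K. Dvijotham, H. Nguyen, and K. Turitsyn, *Solvability regions of affinely parameterized quadratic equations*, arXiv:1703.08881.

[3] O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

[4] N. J. Kalton and I. E. Verbitsky, *Nonlinear equations and weighted norm inequalities*, Trans. Amer. Math. Soc., 351 (1999), pp. 3441–3497. See also the survey [17].

[5] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J., 8 (1941).

[6] M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.

[7] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, *Approximation bounds for quadratic optimization with homogeneous quadratic constraints*, SIAM J. Optim., 18 (2007).

[8] D. Lee, K. Turitsyn, D. K. Molzahn, and L. A. Roald, *Feasible path identification in optimal power flow with sequential convex restriction*, arXiv:1906.09483.

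[9] D. Lee, H. D. Nguyen, K. Dvijotham, and K. Turitsyn, *Convex restriction of power flow feasibility sets*, arXiv:1803.00818. See also the earlier construction in [12].

[10] D. Lee, K. Turitsyn, D. K. Molzahn, and L. A. Roald, *Robust AC optimal power flow with robust convex restriction*, arXiv:2005.04835. See [8] for the problem without uncertainty.

[11] D. Lee, K. Turitsyn, and J.-J. Slotine, *Sequential convex restriction and its applications in robust optimization*, arXiv:1909.01778.

[12] H. D. Nguyen, K. Dvijotham, and K. Turitsyn, *Constructing convex inner approximations of steady-state security regions*, arXiv:1708.06845.

[13] Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998).

[14] G.-C. Rota and G. Strang, *A note on the joint spectral radius*, Indag. Math., 22 (1960).

[15] S. M. Rump, *Theorems of Perron–Frobenius type for matrices without sign restrictions*, Linear Algebra Appl., 266 (1997).

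[16] S. M. Rump, *Ill-conditioned matrices are componentwise near to singularity*, SIAM Rev., 41 (1999).

[17] I. E. Verbitsky, *Superlinear equations, potential theory and weighted norm inequalities*, in Nonlinear Analysis, Function Spaces and Applications, Vol. 6, Prague, 1999, pp. 223–269.

[18] T. Zhang, *Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture*, arXiv:2603.07423.
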